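# A devil's staircase for next nearest neighbour Ising antiferromagnets on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground states of the Ising model with uniform anti-ferromagnetic nearest and next nearest neighbour couplings on a random regular graph of connectivity $C$. For every $C\ge 9$ we prove that the density of aligned edges jumps at every rational value $\lambda\ge0$ of the coupling ratio. The same holds at every rational $\lambda>C-1$ when $C\ge4$, and at every rational $\lambda\in[2/3,1)$ when $C=3$. In these ranges a model with no disorder in its couplings, fields or connectivity thus has a dense set of first order transitions at zero temperature. The proof develops a rigorous form of the energetic cavity method that needs no assumption on replica symmetry breaking. We show that frustration generates cavity fields able to freeze the boundary of a tree, and we construct, for each of these ratios, a locally optimal configuration on the tree with a level crossing at exactly that ratio.

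## 1 Introduction

Competing interactions can make the state of a spin system depend on the arithmetic of its couplings. The axial next nearest neighbour Ising model has an infinite sequence of modulated phases at low temperature [1], and a devil's staircase in mean-field theory [2]. Similar behaviour is seen by iteration on the Cayley tree [3]. Both effects are thermal. The classical staircases at zero temperature come from interactions of infinite range [4], or from rare arrangements of quenched random bonds or fields [5, 6].

Raymond and Wong [7] introduced the next nearest neighbour model on random graphs and analysed it by the cavity method. They identified a few integer *special ratios*, at which the local ground state has an extra degeneracy, and called the interactions *locked* at all other ratios. On regular graphs they found zero temperature paramagnets at eight special points, all with $C\le8$. Their spin glass solutions were unstable to further replica symmetry breaking. For non-integer ratios, large ratios and large connectivity they reported no evidence of zero temperature transitions, and left the ground states undetermined.

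The purpose of this paper is to show that these regimes contain a dense set of transitions. For $C\ge9$ the ground state energy is singular at every rational ratio $\lambda\ge0$. Rare regions of the graph cannot be responsible, since almost every neighbourhood is the same tree. The rare regions are formed by the spins themselves.

The difficulty is to prove that a prescribed arrangement of spins occurs at the ground state energy of a glass whose solution is unknown. The Mézard–Parisi formula has recently been proved for classes of diluted spin glasses [8, 9], but these do not include the present model, and the formula does not by itself locate singularities. At positive temperature the cavity equations can be justified by pinning a few variables [10, 11, 12]. This gives no lower bound on the density of an arrangement that survives at zero temperature. We apply pinning at a finite temperature to a bounded number of cavity variables only, and minimize exactly over all other spins.

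In section 2 we define the model and state the results. Section 3 concerns energetic fields on a tree, and section 4 carries the conclusions over to the random graph. In section 5 we construct the level crossings and obtain the staircase. We conclude with a discussion in section 6. Appendices treat the positivity of the energy, the support of the fields, and connectivity three.

## 2 The Model

Let $G$ be a uniformly random $C$-regular graph on $N$ vertices, with spins $S_i=\pm1$ and Hamiltonian
$$
\mathcal H_\lambda=2\lambda\sum_{\langle i,j\rangle}S_iS_j+\sum_{\rangle i,j\langle}S_iS_j .
$$
The first sum is over edges and the second over paths of length two, with ends $i,j$. As in [7], an edge is a *dimer* if its spins agree. We call being a dimer or a non-dimer the *status* of the edge. Let $k_i$ be the number of dimers at $i$, and $D$ their total number. Completing the square gives $\mathcal H_\lambda=2E+\text{const}$, where
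$$
E(S)=\sum_i\phi(k_i),\qquad \phi(k)=\Big(k-\frac{C-\lambda}2\Big)^2-\min_{j\in\{0,\dots,C\}}\Big(j-\frac{C-\lambda}2\Big)^2 .
$$
A vertex is *excited* if $\phi(k_i)>0$. Let $b\le b'$ be the smallest and largest zeros of $\phi$ in $\{0,\dots,C\}$. The ratio is *locked* if $b'=b$. It is *special* if $b'=b+1$, which happens when $C-\lambda$ is a positive odd integer. For $\lambda\ge0$ we have $b+b'\le C$. We write
$$
\Delta_k=\phi(k+1)-\phi(k)=2k+1-C+\lambda .
$$
"With high probability" means with probability tending to one as $N\to\infty$ with $CN$ even.

**Theorem 1.** *Let $\lambda$ be rational, and suppose that one of the following holds:*

1. *$C\ge9$ and $\lambda\ge0$;*
2. *$C\ge4$ and $\lambda>C-1$;*
3. *$C=3$ and $2/3\le\lambda<1$.*

*There is $c=c(C,\lambda)>0$ such that, for any fixed $\lambda_1<\lambda<\lambda_2$, with high probability every ground state at $\lambda_1$ has at least $cN$ more dimers than every ground state at $\lambda_2$.*

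The functions $N^{-1}\mathbb E\min\mathcal H_\lambda$ are concave and uniformly Lipschitz in $\lambda$, and $\partial_\lambda\mathcal H_\lambda=4D-CN$. Every subsequential limit of them therefore has a corner at each of these rationals. By a devil's staircase we mean this property: the dimer density is monotone with a dense set of jumps.

Theorem 1 follows from a result on local structure, which holds whenever
$$
\lambda\ge0,\quad C\ge3,\quad\text{and either }\lambda\text{ is locked or }C\ge9. \tag{A}
$$
Let $B_r$ be the ball of radius $r$ about the root of the infinite $C$-regular tree. A *pattern* is a spin configuration $\omega$ on this tree such that $k_i=b$ at all but finitely many vertices, and no flip of finitely many spins lowers the energy. Let $\mathcal O(\omega)$ be the set of configurations obtained from $\omega$ by flipping finitely many spins at no cost.

**Theorem 2.** *Assume (A), and let $\omega$ be a pattern. Then $\mathcal O(\omega)$ is finite. For every $r$ there is $c>0$ with the following property. For every $\varepsilon>0$, with high probability $G$ has a configuration $S$ with $E(S)\le\min E+\varepsilon N$ in which at least $cN$ vertices have a radius $r$ neighbourhood isomorphic, spins included, to $B_r$ in a member of $\mathcal O(\omega)$.*

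The point is that $c$ does not depend on $\varepsilon$.

We work in the configuration model and use three standard facts [13]. Statements holding with high probability transfer to simple graphs. A quantity that changes by $O(1)$ under a switching of two edges lies within $o(N)$ of its mean with high probability. Models that differ by $O(1)$ vertices or unpaired half-edges can be coupled so as to differ in $O(1)$ edges. We assume (A) from now on.

## 3 Energetic fields on a tree

### 3.1 The zero temperature recursion

Following [7], the variable on an edge is its ordered pair of spins, or *g-spin*. On a directed edge we call the spin at the tail *inner* and the spin at the head *outer*. The four values are $d_+,d_-,n_+,n_-$. The letter gives the status and the subscript gives the outer spin. Thus $d_\alpha$ and $n_{-\alpha}$ have inner spin $\alpha$.

A *field* is a real function $h$ of these four values, normalized to have minimum zero. Its *list* $\mathcal L(h)$ is its set of zeros. The *merge* of fields $h_1,\dots,h_{C-1}$ is the usual energetic recursion [7, 14]. Up to normalization it is given by $h(d_\alpha)=g_\alpha(1)$ and $h(n_{-\alpha})=g_\alpha(0)$, where
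$$
g_\alpha(s)=\min_{I\subset\{1,\dots,C-1\}}\Big[\phi(s+|I|)+\sum_{c\in I}h_c(d_\alpha)+\sum_{c\notin I}h_c(n_\alpha)\Big]. \tag{1}
$$
A set of fields *generates* all fields obtained from it by repeated merging, with repetitions allowed.

Let $T$ be a finite subtree of the $C$-regular tree. Its *legs* are the edges leaving it, directed towards $T$, and $\bar T$ is $T$ together with its legs. Given a field $h_x$ on each leg $x$, a configuration $\sigma$ on $\bar T$ has energy
$$
\mathcal E(\sigma)=E_T(\sigma)+\sum_xh_x(\sigma_x),\qquad E_T(\sigma)=\sum_{i\in T}\phi(k_i), \tag{2}
$$
where $\sigma_x$ is the g-spin on $x$.

### 3.2 Frustration

**Lemma 1.** *There is $\rho>0$ such that with high probability every configuration on $G$ has at least $\rho N$ excited vertices.*

This is a first moment calculation, corresponding to the negative paramagnetic entropy noted in [7]. It is given in Appendix A.

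If statuses could be chosen freely, as in the two-state model of [7], excitations could be removed along alternating paths. Call a path $v_0,\dots,v_l$ with $l\ge1$ *augmenting* if its edges alternate in status, changing the status of its first edge strictly lowers $\phi(k_{v_0})$, and changing that of its last edge does not raise $\phi(k_{v_l})$. As in matching theory [15], many excitations force many short paths.

**Lemma 2.** *There are $\ell$ and $c_0>0$ such that with high probability, in every configuration, at least $2c_0N$ vertices start an augmenting path of length at most $\ell$.*

*Proof.* Replace each dimer by $2C-b-b'$ parallel copies and each non-dimer by $b+b'$ copies. At each vertex pair dimer copies with non-dimer copies as far as possible. This leaves $C|2k_i-b-b'|$ copies unpaired. They are dimers if $2k_i>b+b'$, and non-dimers otherwise.

The pairing splits the copies into alternating trails. Changing the status of an end edge of a trail never raises $\phi$ at that end, and lowers it if the end is excited. By Lemma 1, at least $C\rho N$ trails have an excited end. Their total length is at most $C^2N$, so half of them have length at most $2C/\rho$. Each vertex is an end of at most $2C^2$ trails. Finally, an alternating trail cannot backtrack, and only $o(N)$ vertices are near a short cycle. ∎

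An augmenting path can survive in a minimizer only because statuses come from spins. The fields must then be sensitive to the sign of the spins. Call a field *polarized* if its list contains neither $\{d_+,d_-\}$ nor $\{n_+,n_-\}$.

**Lemma 3.** *If a minimizer $\sigma$ of (2) contains an augmenting path in $T$, then the leg fields generate a merge which is polarized.*

*Proof.* Suppose not. Let $m_i$ be the field sent from $v_i$ to $v_{i+1}$ by the recursion on $T$. We claim that the value of this edge in $\sigma$ is not in $\mathcal L(m_i)$. The list must then contain both values of the other status. Hence changing the status at fixed outer spin strictly lowers $m_i$.

Since $\sigma$ is a minimizer, it attains the minimum in (1) at each $v_i$. For $i=0$, changing the outgoing status at fixed inner spin lowers $\phi$, which proves the claim. For $i>0$, keep the spin of $v_i$ and change the status of both path edges at $v_i$. This leaves $\phi$ unchanged and strictly lowers $m_{i-1}$, which proves the claim by induction.

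At $v_l$, keep the spin and change the status of the last edge. This lowers $m_{l-1}$ without raising $\phi$, contradicting minimality. ∎

### 3.3 Frozen boundary conditions

**Lemma 4.** *A polarized merge generates fields with lists $\{n_+\}$ and $\{n_-\}$. If $b\ge1$ it also generates fields with lists $\{d_+\}$ and $\{d_-\}$.*

The proof is in Appendix B. These fields may be very weak, but the branching of the tree amplifies them.

**Lemma 5.** *Fix fields as in Lemma 4 and a pattern $\omega$. For large $R$, put on each leg of $B_R$ the field whose list is the value of that leg in $\omega$. There is $r_1$ such that all members of $\mathcal O(\omega)$ agree with $\omega$ outside $B_{r_1}$, and for $R>r_1$ the minimizers of (2) are exactly their restrictions.*

*Proof.* Call an excited vertex, or a leg whose value differs from that in $\omega$, a *fault*. Every fault costs at least some fixed $\eta>0$. A minimizer $\sigma$ therefore has at most $f=\lfloor E(\omega)/\eta\rfloor$ faults.

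Choose $r_0$ such that $\omega$ has $k_i=b$ outside $B_{r_0}$. Call a vertex flipped if $\sigma$ and $\omega$ differ there. Let $v\in B_{R-1}\setminus B_{r_0}$ be flipped, and suppose that neither $v$ nor any of its children is excited. Then at least two children of $v$ are flipped or have a flipped child:

- If $\lambda$ is locked this holds for every child, which would otherwise have $k=b\pm1$.
- If $\lambda$ is special and $b\ge3$, it holds for each child joined to $v$ by a dimer of $\omega$, which would otherwise have $k=b-1$.
- If $\lambda$ is special and $b\le2$, then $v$ has at least $C-1-b$ non-dimer children in $\omega$, of which at most $b+1$ are unflipped. Here $C\ge9$.

It follows that every flipped vertex outside $B_{r_0}$ has a fault in its subtree. If its own layer and the next $2j$ layers lie in $B_R$ and have no excited vertex, that subtree contains at least $2^j$ faults.

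Choose $j$ with $2^j>f$. Take $f+1$ consecutive shells of $2j+2$ layers outside $B_{r_0}$, and let $r_1$ be the outer radius of the last. One shell has no excited vertex, so its first two layers contain no flipped vertex. Restoring $\omega$ beyond these two layers removes all faults there and changes no other term. By minimality nothing beyond them is flipped.

Thus $\sigma$ extends by $\omega$ to the whole tree, with $E(\sigma)=\mathcal E(\sigma)\le E(\omega)$, and so lies in $\mathcal O(\omega)$. Conversely, any member of $\mathcal O(\omega)$ is a minimizer for large $R$, and hence agrees with $\omega$ outside $B_{r_1}$. ∎

## 4 Cavity method

### 4.1 Cavity variables at finite temperature

Let $G_M$, with $M$ even, be the configuration model in which each of the vertices $1,\dots,M$ keeps one half-edge unpaired. Each such open leg carries an outer spin, which counts as a neighbour of that vertex. Let $F(\tau)$ be the minimum of $E$ given the g-spins $\tau=(\tau_1,\dots,\tau_M)$ on the open legs. Changing one $\tau_x$ changes $F$ by at most $\Lambda=(C+1)\max\phi$.

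For $y>0$ put $\mu(\tau)\propto e^{-yF(\tau)}$. The *sampled state* is obtained by drawing $\tau$ from $\mu$, and then a uniformly random minimizer given $\tau$. Its energy is within $\Lambda M$ of the minimum.

Let $\zeta$ denote the values on the last $m$ legs. For $x\le M-m$ define the field
$$
h_x=-y^{-1}\log\mu(\tau_x=\cdot\mid\zeta)+\text{const}\ \in[0,\Lambda]^4 .
$$
Given $K_*$, call $(G_M,\zeta)$ *factorized* if $\mu(\tau_1,\dots,\tau_{K_*}\mid\zeta)$ is everywhere within a factor two of the product of its marginals. We also write $\mu$ for the joint law of $G_M$ and $\tau$. The next statement is the pinning lemma of [10, 11].

**Lemma 6.** *Fix $y$, $K_*$ and $\varepsilon'>0$. For all large $M$ and all $N\ge M$, there is $m\le M/2$ such that $(G_M,\zeta)$ is factorized with $\mu$-probability at least $1-\varepsilon'$.*

*Proof.* By exchangeability, the conditional entropy $H_m$ of one leg given $G_M$ and $m$ other legs depends only on $m$. It is non-increasing and lies in $[0,\log4]$. The mean relative entropy of $\mu(\tau_1,\dots,\tau_{K_*}\mid\zeta)$ with respect to the product of its marginals is
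$$
\sum_{j<K_*}(H_m-H_{m+j})\le K_*(H_m-H_{m+K_*}).
$$
For some $m\le M/2$ this is at most $2K_*^2\log4/M$. All the probabilities concerned are at least $(4e^{y\Lambda})^{-K_*}$, so the inequalities of Pinsker and Markov complete the proof. ∎

### 4.2 Attaching a tree

Let $T$ be a rooted tree with $K\le K_*\le M/2$ legs. Form $G^T$ by identifying its legs with the first $K$ open legs of $G_M$. This graph has $M-K$ open legs and its own sampled state. Let $\nu$ be the joint law of $G_M$ and this state.

**Lemma 7.** *There is $A=A(y,T)$ such that the laws of $(G_M,\zeta)$ under $\nu$ and $\mu$ are within a factor $A$ of each other. Given a factorized $(G_M,\zeta)$, the $\nu$-probability that the sampled state equals $\sigma$ on $\bar T$ is at most*
$$
4\exp\{-y[\mathcal E(\sigma)-\min\mathcal E]\}, \tag{3}
$$
*where $\mathcal E$ is formed with the fields $h_1,\dots,h_K$.*

*Proof.* Write $\tau(\sigma)$ for the leg values of $\sigma$. Under $\nu$, the values $\tau'$ on the remaining open legs have weight
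$$
w(\tau')=\max_\sigma\ \mu(\tau(\sigma),\tau')\,e^{-yE_T(\sigma)} .
$$
This lies between $\mu(\tau')/A$ and $\mu(\tau')$, with $A=(4e^{y\Lambda})^Ke^{y|T|\max\phi}$. The first claim follows.

A given $\sigma$ can be sampled only when it attains the maximum. Sum over all $\tau'$ consistent with $\zeta$. For any $\sigma^*$, the conditional probability of $\sigma$ is then at most
$$
\frac{\mu(\tau(\sigma)\mid\zeta)\,e^{-yE_T(\sigma)}}{\mu(\tau(\sigma^*)\mid\zeta)\,e^{-yE_T(\sigma^*)}} .
$$
Take $\sigma^*$ to minimize $\mathcal E$, and use factorization. ∎

The attached tree sits at a typical place. Indeed, take the configuration model with $N+|T|$ vertices and $M-K$ open legs, and explore it from a uniformly random vertex in the shape of $T$. With probability $1-O(1/N)$ this reveals a copy of $\bar T$ away from the open legs. Conditionally on that, the remainder is distributed as $G_M$, up to labels. Therefore:

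(∗) *Up to $o(1)$, the law of the sampled state on $\bar T$ is its law around a uniformly random vertex.*

### 4.3 Proof of Theorem 2

Take $\ell$ and $c_0$ from Lemma 2, and let $T_0=B_\ell$ have $K_0$ legs. Call a configuration on $\bar T_0$ *blocked* if it has an augmenting path in $T_0$. Call a configuration on a tree containing $B_r$ *good* if it agrees on $B_r$ with a member of $\mathcal O(\omega)$.

*Choice of trees.* Let $\mathcal A$ be the compact set of $K_0$-tuples of fields in $[0,\Lambda]^4$ for which some minimizer on $\bar T_0$ is blocked. Fix a tuple in $\mathcal A$. By Lemmas 3 and 4 it generates the fields required in Lemma 5. Attach the finite trees generating these fields to the legs of a large ball. This gives a tree $T$, with a member of the tuple assigned to each leg, on which every minimizer is good.

As $\bar T$ has finitely many configurations, this persists, with a positive energy gap, when each leg field varies independently in a small neighbourhood of its assigned value. The product of these $K_0$ neighbourhoods is an open box about the tuple. Finitely many boxes $U_1,\dots,U_J$, with trees $T_1,\dots,T_J$, cover $\mathcal A$. By compactness there is $g>0$ such that:

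- on each $T_i$, with leg fields in their assigned neighbourhoods, every configuration that is not good has $\mathcal E\ge\min\mathcal E+g$;
- on $T_0$, with the tuple of fields outside $\bigcup U_i$, every blocked configuration has $\mathcal E\ge\min\mathcal E+g$.

None of this depends on $y$, $M$ or $N$. Let $K_*$ be the largest number of legs among $T_0,\dots,T_J$. Choose $y$ so that $4\cdot2^{|\bar T_i|}e^{-yg}\le c_0/4$ for all $i$, and let $A$ serve for all these trees in Lemma 7. Finally take $\varepsilon'$ small, $M$ large, and $m$ as in Lemma 6.

*One box has positive probability.* By Lemma 2 and (∗), the sampled state of $G^{T_0}$ is blocked with probability at least $c_0$ for large $N$. By Lemma 7,
$$
c_0\le A\varepsilon'+\frac{c_0}4+A\,\mu\Big((h_1,\dots,h_{K_0})\in\bigcup_iU_i\Big).
$$
If $A\varepsilon'\le c_0/4$, some box $U_i$ has $\mu$-probability at least $p_0=c_0/(2AJ)$. In particular $\mathcal A$ is not empty, so Lemma 5 shows that $\mathcal O(\omega)$ is finite.

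*Its fields can be reused.* Under $\mu$ the fields $h_1,\dots,h_{M-m}$ are exchangeable. Divide them into blocks of length $K_0$. The fraction of blocks lying in $U_i$ has mean at least $p_0$. By Jensen's inequality, the first $K_*$ blocks all lie in $U_i$ with probability at least $p_0^{K_*}-O(1/M)$.

From the $t$-th block select the coordinate assigned to the $t$-th leg of $T_i$. By exchangeability again, the fields on the first legs of $G_M$ lie in the neighbourhoods assigned to the legs of $T_i$ with probability at least $p_0^{K_*}/2$. Take $\varepsilon'\le p_0^{K_*}/4$. Lemma 7 now shows that the sampled state of $G^{T_i}$ is good with probability at least $3c$, where $c=p_0^{K_*}/(16A)$.

*Conclusion.* Let $Z(S)$ count the vertices whose neighbourhood is good. By (∗), the sampled state has $\mathbb EZ\ge3cN-o(N)$, and its energy is within $\Lambda M$ of the minimum. Coupling with $G$ gives
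$$
\mathbb E\min_S[E(S)-\varepsilon Z(S)]\le\mathbb E\min E-3c\varepsilon N+o(N).
$$
Both minima are concentrated. With high probability some $S$ therefore satisfies $E(S)-\varepsilon Z(S)\le\min E-c\varepsilon N$. This forces $Z(S)\ge cN$ and $E(S)\le\min E+\varepsilon N$. ∎

## 5 Rational ratios

### 5.1 From level crossings to jumps

**Proposition.** *Under the hypotheses of Theorem 1 there is a pattern $\omega$ with a finite flip of zero cost that changes the number of dimers.*

*Proof of Theorem 1.* Apply Theorem 2 with $r$ so large that all members of $\mathcal O(\omega)$ agree outside $B_{r-2}$. Among the good vertices select $c'N$ with disjoint neighbourhoods, where $c'>0$ does not depend on $\varepsilon$. In each neighbourhood we may substitute any member of $\mathcal O(\omega)$ without changing the energy. We obtain configurations $S^\pm$ with $E(S^\pm)\le\min E+\varepsilon N$ and $D(S^+)-D(S^-)\ge c'N$.

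Let $S_1,S_2$ be ground states at $\lambda_1,\lambda_2$. Comparing them with $S^+$ and $S^-$ respectively gives
$$
D(S_1)\ge D(S^+)-\frac{\varepsilon N}{2(\lambda-\lambda_1)},\qquad D(S_2)\le D(S^-)+\frac{\varepsilon N}{2(\lambda_2-\lambda)} .
$$
Taking $\varepsilon$ small proves the theorem with $c=c'/2$. ∎

We prove the Proposition here in cases 1 and 2, and in Appendix C in case 3. On a tree any choice of statuses comes from spins, so we specify statuses only. Each pattern consists of a finite path, the *spine*, with stiff branches attached. The cost of flipping an initial part of the spine follows a rotation modulo $2$, which closes up because $\lambda$ is rational.

### 5.2 Branches

Put $L=C-2b$, $u=\Delta_b=\lambda-L+1$ and $a=\max(b-1,0)$. If $b\ge1$, then $C\ge9$ and $0\le u<2$, with $u\ge1$ when $L=0$.

For $j\in\{a,a+1\}$ define a *$j$-branch* recursively. Its root has $C-1$ children. Of these, $j$ are joined to it by dimers and are roots of $a$-branches. The others are joined by non-dimers and are roots of $b$-branches. All but at most two vertices of a branch have $k=b$.

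Flip the root of a $j$-branch, with nothing flipped below it. Apart from the term of its parent, this costs
$$
\gamma_j=\lambda(C-2j-2)+(C-1-j)\Delta_b-j\Delta_a
$$
if the parent edge is currently a dimer, and $\gamma_j+2\lambda$ otherwise. For $b\ge1$,
$$
\gamma_b=2L+u+\Gamma,\qquad\gamma_{b-1}=\gamma_b+2L-4+4u,\qquad\Gamma=C+L^2-6L+2+(2L-4)u .
$$
We have $\Gamma>4$ for $L=0$, $\Gamma\ge6-2u$ for $L=1$, and $\Gamma\ge2$ for $L\ge2$. Hence
$$
\gamma_{b-1},\gamma_b\ \ge\ \max(2L+u,4)\ \ge\ |\Delta_k|\qquad\text{for } b-2\le k\le b+\max(L,1). \tag{4}
$$
For $b=0$ we have $\lambda=C-1+u$, and
$$
\gamma_0=\lambda(C-2)+(C-1)u\ge\Delta_{C-1},\qquad\gamma_1=\lambda(C-4)+(C-3)u . \tag{5}
$$

Suppose a vertex has $k$ dimers when none of its children is flipped. By convexity, flipping some of its children lowers its term by at most $\max(\Delta_{k-1},-\Delta_k,0)$ per child. For $b\ge1$, (4) shows that this never pays if
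$$
b-2\le k\le b+1+\max(L,1). \tag{6}
$$
Every branch vertex satisfies (6), whether or not it and its parent are flipped, since its $k$ is one of $j$, $j+1$, $C-1-j$, $C-j$. For $b=0$, all children within a branch are roots of $0$-branches, and (5) gives the same conclusion.

We may therefore undo the flips in a branch from the deepest level upwards without raising the energy. It suffices to consider flips of spine vertices and of the branch roots adjacent to them.

A spine vertex will have $C-2$ branches whose types are at our disposal. Changing one type changes the cost of flipping that vertex by $2$. The available adjustments, measured from their mean, form the set
$$
\Xi=\{-(C-2),-(C-4),\dots,C-2\}.
$$

### 5.3 Small ratios

Suppose $L\le3$, so that $C\ge9$ and $b\ge3$. The spine is $x_1,c_1,x_2,\dots,c_{n-1},x_n$. The edges $x_ic_i$ are non-dimers and the edges $c_ix_{i+1}$ are dimers. Each link $c_i$ receives branches so that it and their roots have $k=b$. In place of the missing links, $x_1$ is joined by a dimer to a $(b-1)$-branch, and $x_n$ by a non-dimer to a $b$-branch.

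Let $\delta\in\{1,2\}$ have the parity of $C$, and give each $x_i$ a total of $(C-\delta)/2$ dimers. Under any flips of the spine, all spine vertices satisfy (6). So flips of branch roots can be ignored.

Let $e(v)$ be the cost of flipping $v$ alone. Flipping a set $U$ costs
$$
\sum_{v\in U}e(v)+4\lambda\sum_{\langle v,w\rangle\subset U}S_vS_w+2\sum_{\rangle v,w\langle\subset U}S_vS_w . \tag{7}
$$
Direct calculation gives
$$
e(c_i)=C+L(2\lambda-L)=4\lambda+2+\Gamma,\qquad e(x_i)=2+z_i ,
$$
where we may choose $z_i\in X+\Xi$ freely, with $X=\delta(2\lambda-L)$. The negative pair terms involving links are $-4\lambda$ for $\{x_i,c_i\}$ and $-2$ for $\{c_i,c_{i+1}\}$. Charge both to $c_i$. Since $\Gamma\ge0$, removing all links from $U$ does not raise (7).

A set of the $x_i$ splits into runs of consecutive indices, which do not interact. Consecutive $x_i$ have opposite spins, so the run $x_i,\dots,x_j$ costs
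$$
2+s_j-s_{i-1},\qquad s_j=z_1+\dots+z_j .
$$
Now $-1\le X<5$ for odd $C$, and $0\le X<8$ for even $C$. Thus $X+\Xi$ contains both $-\theta$ and $2-\theta$ for some rational $\theta\in(0,2]$. Choose each $z_i$ from these two values so that $s_i\in[-2,0)$. Every run then has non-negative cost, so we have a pattern.

Take $n\ge1$ with $n\theta\in2\mathbb Z$. Then $s_n=-2$. Flipping all the $x_i$ costs nothing, and creates a net $n\delta$ dimers.

### 5.4 Large ratios

Suppose $L\ge4$. Put $k_*=\lfloor C/2\rfloor$ and $Q=4\lambda-8$. Then $Q\ge4$, and $Q\ge8$ if $C$ is odd.

The spine is now a path of non-dimers. Each spine vertex $i$ has $C-2$ branches, of which $k_i$ are attached by dimers. It is *heavy* if $k_i=k_*$ and *light* if $k_i=k_*-1$. Each of the two terminal vertices has in addition a $b$-branch on a non-dimer, in place of the missing spine edge.

Flipping $i$ changes the number of dimers on its $C-2$ branch edges by $\delta_i=C-2-2k_i$. If its other two edges remain non-dimers, the terms of $i$ and of these branch roots change by an amount
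$$
z_i\in\delta_iY+\Xi,\qquad Y=2\lambda-C+2a,
$$
which we may choose. Note that $L-4\le Y\le Q/2$ and $2Y\equiv Q\pmod 2$.

*A lower bound on the cost.* Let $k_i'=C-2-k_i$ if $i$ is flipped, and $k_i'=k_i$ otherwise. Then $b\le k_i'\le k_*$. At each spine vertex use the convexity bound
$$
\phi(k)\ge\phi(k_i')+(k-k_i')\Delta_{k_i'} . \tag{8}
$$
Against this bound a flipped branch root gains at most $\Delta_{k_*}$. By (4) and (5) this does not exceed its cost when $C\ge5$. The case $C=4$ is treated below.

A spine edge from a flipped vertex $i$ to an unflipped vertex $j$ becomes a dimer. It contributes
$$
\Delta_{k_i'}+\Delta_{k_j'}=2\lambda-2+2(k_j-k_i)\ \ge\ Q/2, \tag{9}
$$
with equality if $i$ is heavy and $j$ is light. The extra edge at a flipped terminal vertex contributes a non-negative amount. We therefore have a pattern provided that

(∗∗) *every interval of the spine has $\sum z_i\ge-Q$, and every interval containing a terminal vertex has $\sum z_i\ge0$.*

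*Choice of the spine.* Give every heavy vertex the value $z_i=-f$, where $f$ is the least positive number available. We also define a *unit*, a short piece of spine with $\sum z_i=2$ and $\sum\delta_i=0$.

- For even $C$, heavy and light vertices have $\delta_i=-2$ and $0$. Here $f\in2Y+\Xi$, so $f\le Q-2$ and $f\equiv Q\pmod2$. A unit is one light vertex with $z_i=2$.
- For odd $C$, they have $\delta_i=-1$ and $1$. Here $f\in Y+\Xi$, so $f\le\max(2,Q/2-3)\le Q/2-1$ and $2f\equiv Q\pmod2$. A unit is a light vertex with $z_i=f+2$ followed by a heavy vertex. The value $f+2$ is available because $Y+C-2\ge4$.

Build the *core* of the spine by repeating the following step $n$ times: append units while the running sum of the $z_i$ is below $f-Q$, then append one heavy vertex. The bounds on $f$ keep the running sum in $[-Q,0]$ throughout. For large $n$ the final sum lies in $[-Q,2-Q)$, and it is congruent to $-nf$ modulo $2$. Since $f$ is rational, there are arbitrarily large $n$ with $nf\equiv Q\pmod2$. For such $n$ the final sum is exactly $-Q$.

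To the right of the core append $\lceil Q/2\rceil$ units and one further light vertex of the same kind. Append the mirror image on the left. Read from either of its ends, such a padding has non-negative partial sums. Its total is at least $Q$, and any interval in it has sum at least $-f$. Hence (∗∗) holds.

Now flip the core. It begins and ends with heavy vertices whose outside neighbours are light, so (8) and (9) are equalities. The cost is $-Q+2(Q/2)=0$. The number of dimers changes by $2-2n$ for even $C$ and by $2-n$ for odd $C$, which is non-zero for large $n$.

*The case $C=4$.* Here $f=Q-2$, and the only $1$-branches are those attached by non-dimers to light vertices. Flipping such a root can gain only if the light vertex is flipped. At a flipped light vertex we have $k_i'=1$, and (8) remains true with the slope $\Delta_0=\gamma_1$ in place of $\Delta_1$. With this slope the root gains nothing. The change lowers (9) by $2$ when $i$ is light, in which case (9) was at least $Q/2+2$. The argument is otherwise unchanged. ∎

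## 6 Discussion

The special ratios of [7] are level crossings of a single vertex. In the ranges of Theorem 1, every rational ratio is a level crossing of some finite cluster, and that cluster occurs with positive density at the ground state energy density.

The effect needs the frustration supplied by long loops. On a finite tree with free boundary the statuses are unconstrained. Two ground states then differ along alternating paths, each of zero cost by convexity, and such a path can change $D$ only if $2\lambda$ is an integer. The staircase is thus absent from the two-state description on a tree. Lemma 3 identifies the point at which that description fails on the random graph.

Some restriction at small connectivity is necessary. For $C=3$ and $\lambda>2$ we have $E=2(\lambda-2)D+\sum_ik_i(k_i-1)$. A maximum cut has all $k_i\le1$ and so minimizes both terms. The ground state energy is then linear in $\lambda$.

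For $C\le8$ we have not classified the remaining ratios. At locked ratios Theorem 2 applies, so a suitable pattern on the tree would be enough to prove a jump. We do not prove continuity at irrational ratios, nor that the jumps account for the whole variation of the dimer density. The compactness argument gives no useful estimate of the size of the jumps.

## Appendix A. Positivity of the ground state energy

We prove Lemma 1. Let $H_2$ be the binary entropy. Consider configurations in which a fraction $p_\pm$ of the spins equal $\pm1$, and $k_i$ has law $P_\pm$, with mean $C\theta_\pm$, on each class. Counting non-dimers from both sides gives $p_+(1-\theta_+)=p_-(1-\theta_-)$. The expected number of such configurations is $e^{N\Phi+o(N)}$, where
$$
\Phi=-\Big(\frac C2-1\Big)H_2(p_+)+\sum_\pm p_\pm\,\psi(P_\pm),\qquad\psi(P)=\sum_kP(k)\log\frac{\binom Ck}{P(k)}-\frac C2H_2(\theta).
$$
There are polynomially many types, and $\Phi$ is continuous on a compact set. It suffices to show that $\Phi<0$ when $P_\pm$ are supported on $\{b,b'\}$.

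In the locked case $P_+=P_-$ and $p_\pm=1/2$. In the special case put $x_\pm=P_\pm(b')$. Then $|p_+-p_-|\le|x_+-x_-|/(C-1)$. Since $\log2-H_2(p_+)\le(p_+-p_-)^2$, the first term of $\Phi$ exceeds its symmetric value by at most $(x_+-x_-)^2/16$. As a function of $x$,
$$
\psi''=-\frac1{x(1-x)}+\frac1{2C\theta(1-\theta)}\le-2 .
$$
Replacing $x_\pm$ by their weighted mean therefore raises the second term by at least $p_+p_-(x_+-x_-)^2\ge(x_+-x_-)^2/5$. So the maximum is symmetric in both cases. The Gibbs variational principle gives
$$
e^\Phi\le2\max_\theta\sum_{k=b}^{b'}2^{-C/2}\binom Ck\theta^{k/2}(1-\theta)^{(C-k)/2}\le2\sum_{k=b}^{b'}w_k,\qquad w_k=2^{-C/2}\binom Cke^{-CH_2(k/C)/2}. \tag{10}
$$
We have $w_0=2^{-C/2}$. For $0<k<C$ put $z=1-2k/C$. The Stirling bound $\binom Ck\le\sqrt{C/(2\pi k(C-k))}\,e^{CH_2(k/C)}$ and the inequality $\log2-H_2(k/C)\ge z^2/2$ give
$$
w_k\le\sqrt{\frac2{\pi C}}\ \Big[(1-z^2)e^{Cz^2/2}\Big]^{-1/2}.
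$$
The bracket increases from $1$ as $z^2$ increases, because $1-z^2\ge2/C$. Hence $w_k<1/2$ for $C\ge3$, and $w_k<1/4$ for $C\ge11$.

For $C=9,10$ the same bound gives $w_b+w_{b+1}<0.49$, except when $C=9$ and $b=4$. In that case the first sum in (10) equals $126\cdot2^{-9/2}\theta^2(1-\theta)^2(\sqrt\theta+\sqrt{1-\theta})$, which is at most $126/256<1/2$. ∎

## Appendix B. Zero temperature field support

We prove Lemma 4. All fields below are generated by the given one. The set of these fields need not be invariant under spin reversal, and this is the main difficulty. Write $Rh$ for the merge of $C-1$ copies of $h$. Whenever some choice in (1) has cost zero, the list of the merge consists exactly of the values allowed by such choices.

If $b'=0$, then $\phi$ is strictly increasing and no merge has a dimer in its list. The given list is $\{n_\alpha\}$ for some $\alpha$, and applying $R$ gives $\{n_{-\alpha}\}$. Assume from now on that $b'\ge1$. Note that $b'\le C-2$.

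### B.1 Every value belongs to some list

Put $J_\alpha(h)=h(d_\alpha)-h(n_\alpha)$ and $t_\alpha(h)=h(d_\alpha)-h(n_{-\alpha})$. With $J=J_\alpha(h)$, equation (1) gives
$$
t_\alpha(Rh)=-J+\min_{1\le k\le C}[\phi(k)+kJ]-\min_{0\le k\le C-1}[\phi(k)+kJ].
$$
By convexity,
$$
t_\alpha(Rh)\ \text{ is }-J_\alpha(h)\text{ truncated to the interval }[\Delta_0,\Delta_{C-1}]\ni0. \tag{11}
$$

**Claim.** *If $n_-\in\mathcal L(p)$ and $t_-(p)\le t_+(p)$, then $d_-\in\mathcal L(Rp)$.*

The hypothesis says that $p(d_-)\le p(d_+)+p(n_+)$. A choice in $g_+(s)$ with $j$ dimer children and $i=C-1-j$ others costs $\phi(j+s)+jp(d_+)+ip(n_+)$. In $g_-(1)$ choose $i'=\min(i,j,b'-1)$ dimer children. The field terms do not increase. Moreover $\phi(i'+1)\le\phi(j+s)$. This is clear if $i'=b'-1$ or $i'=j$. Otherwise $j\ge C/2$, and $\phi(i'+1)=\phi(C-j)\le\phi(j)\le\phi(j+1)$ because $\lambda\ge0$. Finally $g_-(1)\le g_-(0)$ by (11). This proves the Claim.

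Suppose that no list contains $d_-$. The Claim and (11) then give:

(a) if $n_-\in\mathcal L(p)$, then $t_-(p)>t_+(p)$;

(b) if $J_-(h)\ge J_+(h)$, then $\mathcal L(Rh)\subset\{d_+,n_+\}$.

We reach a contradiction in four steps.

*(i) Some list contains $d_+$.* Otherwise no list contains a dimer. This assumption is symmetric under reversal, so we may suppose $n_-\in\mathcal L(p)$. Then $t_-(Rp)\le0$, which excludes $n_+$ from $\mathcal L(Rp)$. Hence $n_-\in\mathcal L(Rp)$ and $t_+(Rp)\ge0$, contradicting (a).

*(ii) If $d_+\in\mathcal L(q)$, then $q(d_-)<q(n_-)$, and $\mathcal L(Rq)$ contains a non-dimer.* We have $J_+(q)\le0$. If $J_-(q)\ge0$, then $t_+(Rq)\ge0\ge t_-(Rq)$. The list of $Rq$ would then contain $n_-$ or $d_-$, contradicting (b). Thus $J_-(q)<0$, and both $t_\pm(Rq)\ge0$.

*(iii) Some list contains $n_+$ but not $n_-$.* If no list contains $n_-$, use (i) and (ii). Otherwise let $n_-\in\mathcal L(p)$. By (a), $p(d_-)>p(d_+)+p(n_+)$, so $J_-(p)\ge J_+(p)$. Hence $q=Rp$ has $t_-(q)\le t_+(q)$ and $\mathcal L(q)\subset\{d_+,n_+\}$. If this list contains $n_+$ we are done. If it contains $d_+$, then $q(n_+)\ge q(d_-)+q(n_-)$, so $J_-(q)\ge J_+(q)$. By (b) and (ii), $Rq$ is then as required.

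*(iv) The contradiction.* Take $q$ from (i) and $p$ from (iii). Then $\eta=\min(p(d_-),p(n_-))>0$.

If $b'=1$, merging $q$ with $C-2$ copies of $p$ gives a list containing $n_-$. Applying $R$ gives one containing $d_-$, a contradiction.

If $b'\ge2$, let $q'$ be the merge of $b'-1$ copies of $q$ and $C-b'$ copies of $p$. Then $d_+\in\mathcal L(q')$, and by (ii),
$$
q(d_-)+\eta\ \le\ q'(d_-)\ <\ q'(n_-)\ \le\ \phi(b'-1).
$$
Iterating $q\mapsto q'$ makes the left side unbounded, again a contradiction.

So some list contains $d_-$, and by the mirror argument some list contains $d_+$. Next, suppose that no list contains $n_-$, and let $d_+\in\mathcal L(q)$. Since $t_+(Rq)\ge0$, the list of $Rq$ has inner spin $-$ only. Thus some list contains $n_+$, or else $\mathcal L(Rq)=\{d_-\}$ and $t_-(Rq)<0\le t_+(Rq)$.

We use the following counterpart of the Claim: *if $d_\alpha\in\mathcal L(q)$, then $\mathcal L(Rq)$ contains $n_{-\alpha}$, or else has inner spin $-\alpha$ only.* It is immediate from $t_\alpha(Rq)\ge0$. To obtain the non-dimers we combine it with a direct merge.

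Choose $q_\pm$ with $d_\pm\in\mathcal L(q_\pm)$. Suppose first that no list contains a non-dimer. The counterpart then gives $\mathcal L(Rq_\alpha)=\{d_{-\alpha}\}$ and $t_\alpha(Rq_\alpha)\ge0$. So we may assume $t_{-\alpha}(q_\alpha)\ge0$, that is, $q_\alpha(d_{-\alpha})\ge q_\alpha(n_\alpha)>0$. Since $\mathcal L(Rq_\alpha)=\{d_{-\alpha}\}$, (11) also gives $J_{-\alpha}(q_\alpha)>0$.

Put $\beta_\alpha=q_\alpha(n_{-\alpha})>0$. At outer spin $\alpha$, the field $q_\alpha$ prefers a dimer, at cost $0$. At outer spin $-\alpha$ it prefers a non-dimer, at cost $\beta_\alpha$. By symmetry let $\beta_+\ge\beta_-$. Merge $j$ copies of $q_+$ with $C-1-j$ copies of $q_-$. By convexity, inner spin $+$ then weakly prefers a non-dimer when $j\ge b$, and inner spin $-$ does so when $C-1-j\ge b$.

If $2b<C$, the choice $j=b$ meets both conditions, so the list contains a non-dimer. If $2b=C$, take $j=b$ again. Inner spin $+$ with a non-dimer costs $(b-1)\beta_-$, while inner spin $-$ costs at least $b\beta_+$. The list again contains a non-dimer. This contradiction shows that some list contains a value $n_\alpha$.

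Merging $C-1-b'$ copies of that field with $b'$ fields whose lists contain $d_\alpha$ gives a list containing $n_{-\alpha}$. All four values therefore occur. We call a field whose list contains a required value a *filler* for it.

### B.2 Lists with one element

A polarized list either has a single outer spin $\alpha$, or equals $\{d_\alpha,n_{-\alpha}\}$. In the first case merge the field with fillers of outer spin $\alpha$, so that $b'$ children can be dimers at no cost. In both cases we obtain a list that contains $n_{-\alpha}$ and has inner spin $\alpha$ only. By symmetry let $\alpha=+$, and call this field $p$.

Suppose $b\ge1$. Let $q$ be the merge of $C-b$ copies of $p$ and $b-1$ fillers for $d_-$. Then $d_-\in\mathcal L(q)$. In a choice of zero cost, inner spin $-$ gives $k\le b-1+s$, which forces $s=1$. Inner spin $+$ gives $k\ge C-b+s$, which forces $b+b'=C$ and $s=0$.

So $\mathcal L(q)=\{d_-\}$ unless $b+b'=C$. In that case $b\ge2$ and $\mathcal L(q)\subset\{d_-,n_-\}$. Repeating the merge with $q$ as the filler excludes inner spin $+$, and gives the list $\{d_-\}$. Merging $b'$ copies of this field with fillers for $n_-$ gives the list $\{n_+\}$.

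Suppose instead $b=0$ and $b'=1$. Then $\mathcal L(Rp)=\{d_-,n_+\}$, and merging $Rp$ with $C-2$ copies of $p$ gives the list $\{n_+\}$.

A field with list $\{n_+\}$ has the mirror image of the properties of $p$. The mirror constructions give $\{n_-\}$, and $\{d_+\}$ when $b\ge1$. ∎

## Appendix C. Connectivity three

Let $C=3$ and $2/3\le\lambda<1$. Then $b=1$ and $u=\lambda$. Put $v=2-\lambda$. We use the spine of section 5.3, with $z_i\in\{2\lambda-2,2\lambda\}$ and $\theta=2-2\lambda$. It remains to show that flipping branch vertices or links never helps.

Replace $\phi$ by the smaller function with values $v,0,u,2u$ at $k=0,1,2,3$. When only the $x_i$ are flipped no vertex has $k=3$, so it suffices to treat this function.

A flip that removes a dimer from the parent gains at most $u$ there. It costs $3u$ for the root of a $0$-branch, and $v$ for the root of a $1$-branch. A flip that adds a dimer gains at most $v$, and costs $4u-v$ or $2u+v$ respectively. Since $u\le v\le2u$, all flips in branches can be undone.

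Now fix the set of flipped $x_i$, and flip some links. An unflipped $x_i$ has energy zero and cannot gain. A flipped $x_i$ has $k=2$, and gains at most $u$, and only if $c_i$ is flipped. Charge this gain to $c_i$, together with the changes at $c_i$ and at its branch root. The resulting lower bounds are:

| flipped among $x_i,x_{i+1}$ | neither | both | $x_{i+1}$ only | $x_i$ only |
|---|---|---|---|---|
| cost of flipping $c_i$ | $2u$ | $u$ | $3u-v\ge u$ | $-u$ |

In the last case there are two possibilities. If $c_{i+1}$ is not flipped, then $x_{i+1}$ is left with no dimer, which costs $v\ge u$. If it is flipped, it falls in the first or third column and costs at least $u$. Distinct negative terms are compensated by distinct positive ones, so the total is non-negative. This completes the proof of the Proposition. ∎
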